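# Support Vector Machine Soft Margin Classifiers: An Exponential Gap between $q=1$ and $q>1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 1-norm soft margin classifier aims at the discontinuous Bayes rule, whereas the $q$-norm classifier with $q>1$ aims at a smooth transform of the regression function. We prove that this difference has an exponential effect on the misclassification error, and that no kernel removes it. Let the regression function be affine on the unit ball of $\mathbb R^d$. With the best possible kernel, the 1-norm classifier needs $\exp\{\Theta(d\log(1+\frac1{d\varepsilon}))\}$ samples to guarantee excess misclassification error $\varepsilon$. In high dimension its best rate therefore has exact order $1/\log m$. For every $q>1$ the rate is polynomial and independent of the dimension. The lower bound holds for all values of the regularization parameter simultaneously, and for every convex loss that admits a linear comparison inequality. It follows from a general theorem relating the misclassification error to an approximate factorization norm of the Bayes rules.

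**Keywords:** support vector machine classification, misclassification error, $q$-norm soft margin classifier, lower bound, factorization norm

## 1. Introduction

This paper asks how much the choice of loss can matter to a support vector machine (SVM) when the kernel and the regularization parameter are chosen as well as possible.

Consider a distribution $\rho$ on $X\times\{1,-1\}$, where $X$ is a compact metric space. Write $\rho_X$ for its marginal and $f_\rho(x)=E(y|x)$ for its regression function. The Bayes rule is $f_c=\operatorname{sgn}(f_\rho)$, with $\operatorname{sgn}(0)=1$. The *excess misclassification error* of $f:X\to\mathbb R$ is

$$\Delta(f):=\operatorname{Prob}\{\operatorname{sgn}f(x)\ne y\}-\operatorname{Prob}\{f_c(x)\ne y\}=\int_{\{\operatorname{sgn}f\ne f_c\}}|f_\rho|\,d\rho_X .$$

By a *loss* we mean a convex function $\phi:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $\phi'(0)<0$. Its risk is $\mathcal E(f)=E\phi(yf(x))$, and $\mathcal E^*$ is the infimum of the risk over measurable $f$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(x,\cdot)$. Given independent samples $\mathbf z=(x_i,y_i)_{i=1}^m$ and $C>0$, the SVM returns the sign of a minimizer $f_{\mathbf z}$ of

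$$\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\frac1{2C}\|f^*\|_K^2,\qquad f=f^*+b,\quad f^*\in\mathcal H_K,\ b\in\mathbb R. \tag{1}$$

The $q$-norm soft margin classifier (Cortes and Vapnik, 1995) uses $\phi(t)=(1-t)_+^q$. The case $q=1$ is the hinge loss.

Two considerations point in opposite directions. The comparison inequalities

$$\Delta(f)\le\mathcal E(f)-\mathcal E^*\quad(q=1),\qquad \Delta(f)\le\sqrt{2(\mathcal E(f)-\mathcal E^*)}\quad(q>1) \tag{2}$$

of Zhang (2004) and of Chen, Wu, Ying and Zhou (2004, Theorem 14) favor $q=1$. However, the hinge risk is minimized by $f_c$, while for $q>1$ the minimizer is

$$f_q=\tanh\big(\operatorname{artanh}(f_\rho)/(q-1)\big).$$

Chen et al. (2004) suggested that the greater regularity of $f_q$ may lead to faster convergence. Estimates of the regularization error cannot settle this, since a function may approximate $f_c$ badly and still have the correct sign. We prove that, in the worst case, the 1-norm classifier does pay for approximating $f_c$. The same is true for the following losses, whose name we take from Mohri and Zhong (2026).

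**Definition 1** *A loss has a* linear core *if it is affine on a neighborhood of $0$.*

Examples are the hinge loss, the hinge loss with its corner rounded, every piecewise linear loss, and the loss of distance weighted discrimination (Marron, Todd and Ahn, 2007). These are exactly the losses for which $\Delta$ is bounded by a multiple of the excess risk; see Section 3.

Let $\mathcal G$ be a class of measurable functions $X\to[-1,1]$, the possible regression functions. It is *star-shaped* if $t\mathcal G\subset\mathcal G$ for $0\le t\le1$. We measure its Bayes rules by a version of the approximate factorization norm of Linial and Shraibman (2009).

**Definition 2** *For finite $Q\subset X$ and $\varepsilon>0$, the* sign complexity $\Gamma(\mathcal G,Q,\varepsilon)$ *is the least $\gamma\ge0$ for which there are Euclidean vectors with $|\mathbf a_g|\le\gamma$ and $|\mathbf b_x|\le1$ such that, for all $g\in\mathcal G$ and $x\in Q$,*

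$$|\langle\mathbf a_g,\mathbf b_x\rangle|\le7,\qquad\text{and}\qquad \operatorname{sgn}(g(x))\,\langle\mathbf a_g,\mathbf b_x\rangle\ge1\ \text{ if }|g(x)|\ge\varepsilon .$$

**Theorem 3** *Let $\phi$ have a linear core. There is $c=c(\phi)\in(0,1)$ with the following property. Let $\mathcal G$ be star-shaped, let $K$ be any Mercer kernel, and suppose that $m\ge2$ and $1/(c\sqrt m)\le\varepsilon\le1/\log m$.*

*(a) Let $Q_1,Q_2$ be disjoint finite sets and put $\mathcal G_i=\{g\in\mathcal G:g=\varepsilon\text{ on }Q_{3-i}\}$. Suppose that $\Gamma(\mathcal G_i,Q_i,\varepsilon)\ge\varepsilon\sqrt m$ for $i=1,2$. Then there is $\rho$ with $f_\rho\in\mathcal G$ such that, with probability at least $3/4$,*

$$\Delta(f_{\mathbf z})\ge c\varepsilon\qquad\text{for all }C>0\text{ and all minimizers of (1).}$$

*(b) Let $\phi$ be the hinge loss. Suppose that $\mathcal G$ contains the constant $\varepsilon$ and that $\Gamma(\mathcal G,Q,\varepsilon)\ge\varepsilon\sqrt m$ for one finite set $Q$. Then for each $C>0$ there is $\rho$ with $f_\rho\in\mathcal G$ such that, with probability at least $3/4$, every minimizer satisfies $\Delta(f_{\mathbf z})\ge c\varepsilon$.*

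Part (a) covers cross-validation of $C$, and even a choice of $C$ made with knowledge of both $\mathbf z$ and $\rho$. Part (b) has a converse, up to a factor $\log(1/\varepsilon)$ in the exponent.

**Proposition 4** *Let $X$ be finite, $0<\varepsilon\le1/2$, and let $\phi$ be the hinge loss. If $m\ge(2+\Gamma(\mathcal G,X,\varepsilon))^{c'\log(1/\varepsilon)}$, where $c'$ is an absolute constant, then some $K$ and $C$ give $E\Delta(f_{\mathbf z})\le3\varepsilon$ for every $\rho$ with $f_\rho\in\mathcal G$.*

The proof of Theorem 3 starts from a signed measure certifying that one Bayes rule is expensive to approximate in $\mathcal H_K$. This defeats small values of $C$. In Section 4 we thin out the measure until fitting noise on a set of comparable size costs no more than fitting that Bayes rule. This defeats all remaining values of $C$, as shown in Section 5. Section 6 estimates the sign complexity of halfspaces, and Section 7 proves the upper bounds.

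## 2. Demonstrating with Affine Regression Functions

Let $X$ be the unit ball of $\mathbb R^d$ and set

$$\mathcal A_d=\{x\mapsto\langle v,x\rangle+b:\ |v|+|b|\le1/2\},\qquad \Phi(d,\varepsilon)=d\log\Big(1+\frac1{d\varepsilon}\Big).$$

The function $\Phi$ increases with $d$ and satisfies

$$\log(1/\varepsilon)\le\Phi(d,\varepsilon)\le1/\varepsilon,\qquad \Phi(d,\varepsilon/t)\ge t\,\Phi(d,\varepsilon)\quad(0<t\le1). \tag{3}$$

**Theorem 5** *Let $d\ge6$.*

*(a) Let $\phi$ have a linear core. There are $c_1,\varepsilon_1,m_1>0$, depending only on $\phi$, such that the following holds for $0<\varepsilon\le\varepsilon_1$ and $m_1\le m\le\exp\{c_1\Phi(d,\varepsilon)\}$. For every Mercer kernel there is $\rho$ with $f_\rho\in\mathcal A_d$ such that, with probability at least $3/4$, $\Delta(f_{\mathbf z})\ge\varepsilon$ for all $C>0$ and all minimizers.*

*(b) Let $q=1$ and $0<\varepsilon\le1/4$. If $m\ge\exp\{c_2\Phi(d,\varepsilon)\}$, where $c_2$ is an absolute constant, then some $K$ and $C$ give $E\Delta(f_{\mathbf z})\le\varepsilon$ for every $\rho$ with $f_\rho\in\mathcal A_d$.*

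*(c) Let $q>1$ and $K(x,x')=4/(3-\langle x,x'\rangle)$. A suitable $C=C(m,q)$ gives $E\Delta(f_{\mathbf z})\le M_q\,m^{-\beta_q}$ for every $\rho$ with $f_\rho\in\mathcal A_d$. The constants $M_q,\beta_q>0$ depend only on $q$, and one can take $\beta_2=1/4$.*

For fixed $d$, the best rate of the 1-norm classifier over all kernels is thus $m^{-\Theta(1/d)}$. For $d\ge\log m$, take $\varepsilon$ to be a small multiple of $1/\log m$ in (a) and a large multiple in (b). The best rate then has exact order $1/\log m$, while the 2-norm classifier achieves $m^{-1/4}$.

Let us compare this with the literature. The closest result is due to Daniely, Linial and Shalev-Shwartz (2014), who study agnostic learning of halfspaces with margin $\gamma$. For every kernel and every convex loss they obtain an approximation ratio $\Omega(1/(\gamma\operatorname{polylog}m))$, provided $m=\exp\{o(\gamma^{-2/7})\}$. Since their bound applies to all convex losses, it does not separate them. Their learner is also required to nearly minimize the *expected* risk over a ball fixed in advance. This excludes parameter values at which (1) overfits and might nevertheless classify well.

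Theorem 5 concerns a model that other convex losses learn easily, covers the whole regularization path, and determines the exponent up to a constant factor. We use several ideas of Daniely et al.: deducing a geometric bound from a small sample size, unbalancing the two classes, using label noise to keep functions bounded, and symmetrizing over the sphere.

Lower bounds based on dimension (Kamath, Montasser and Srebro, 2020) cannot give Theorem 5(a), because all the Bayes rules here are signs of functions in one space of dimension $d+1$. Fast rates for the hinge loss (Steinwart and Scovel, 2007; Cabannes and Vigogna, 2023) restrict the mass near the decision boundary, which we do not. The hinge loss has been recommended for its agnostic guarantees (Ben-David et al., 2012), and linear comparison inequalities have been advanced as a criterion for choosing losses (Frongillo and Waggoner, 2021; Mohri and Zhong, 2026). Theorem 5 shows that, within the scheme (1), this criterion forces an exponential sample size on an easy problem.

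Our hard marginal is finitely supported and depends on $K$ and $m$. Some such dependence is to be expected. For well separated inputs, adding a narrow spike to a kernel adds a multiple of the identity to the Gram matrix, and this lets the hinge loss imitate $q=2$.

The kernel in our theorems may depend on $d$, $m$ and $\varepsilon$, but not on the sample. The proof also uses the unpenalized offset. The following question remains open.

**Problem 6** *Does Theorem 5(a) hold without the offset, or when the kernel is selected by the data from a finite list?*

## 3. Comparison of Errors and the Linear Core

Multiplying $\phi$ by a positive constant only rescales $C$. We may therefore write

$$\phi(t)=\phi(0)-t+W(t),\qquad \overline W(t):=W(t)+W(-t),$$

where $W\ge0$ is convex and $W(0)=0$. By convexity, $\overline W(t)/|t|$ is nondecreasing in $|t|$. The next fact is implicit in Bartlett, Jordan and McAuliffe (2006).

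**Lemma 7** *A loss has a linear core if and only if there is a constant $M$ with $\Delta(f)\le M(\mathcal E(f)-\mathcal E^*)$ for all $\rho$ and $f$.*

**Proof** Where $f_\rho=\theta$, the conditional risk of the value $t$ is

$$\phi(0)-\theta t+\tfrac{1+\theta}2W(t)+\tfrac{1-\theta}2W(-t).$$

This is at least $\phi(0)$ when $\theta t\le0$. If $W=0$ on $[-t_0,t_0]$, its infimum is at most $\phi(0)-t_0|\theta|$, so $M=1/t_0$ works.

Without a linear core, $\overline W(\eta)>0$ for every $\eta>0$. For fixed $\eta$ and small $|\theta|$, the conditional risk is then at least $\phi(0)-\eta|\theta|$ for all $t$. Taking $f_\rho\equiv\theta<0$ and $f\equiv0$ shows that $M\ge1/\eta$. ■

In the lower bounds $\phi$ has a linear core. Being nonnegative, it is not affine on all of $\mathbb R$. Rescaling its argument only rescales $f_{\mathbf z}$ and $C$, so we assume that $\overline W$ vanishes exactly on $[-1,1]$. Fix $\eta=10^{-3}$. There is $\vartheta\in(0,1]$ such that

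$$\overline W(t)\ge\vartheta|t|\qquad\text{for }|t|\ge1+\eta. \tag{4}$$

## 4. Constructing a Certificate

For a finitely supported vector $v=(v_x)$ put $\|v\|_*=\|\sum_xv_xK_x\|_K$. Given $g$ and the level $\varepsilon$, define

$$B_g(x)=\begin{cases}\{0\},&g(x)\ge\varepsilon,\\ [1,2],&g(x)\le-\varepsilon,\\ [0,2],&|g(x)|<\varepsilon,\end{cases}\qquad\qquad \ell_{g,Q}(v)=\sum_{x\in Q}\ \min_{t\in B_g(x)}tv_x .$$

Suppose that $\nu$ is supported on $Q$, that $\sum\nu_x=0$ and that $\ell_{g,Q}(\nu)\ge1/4$. Then every $f$ with $1-f(x)\in B_g(x)$ on $Q$ satisfies $\|f^*\|_K\|\nu\|_*\ge1/4$. We call such a vector a *certificate*.

**Proposition 8** *Let $r\in\{1,2\}$, and let $Q_1,\dots,Q_r$ be disjoint finite sets with union $Q$. Let $N\ge40$ be an integer with $\Gamma(\mathcal G_i,Q_i,\varepsilon)^2\ge200N$ for each $i$, and put $n=\lceil N/20\rceil$. For every Mercer kernel there are $g_i\in\mathcal G_i$, sets $T\subset U\subset Q$, a vector $\nu$ supported on $U$, and a subspace $L\subset\mathbb R^T$ of dimension at most $4$, such that:*

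*(i) $|T|=n$, $|U|\le5N$, and $T$ lies in one of the sets $Q_j$;*

*(ii) $\sum\nu_x=0$, $\|\nu\|_1\le2$, $\ell_{g_i,Q_i}(\nu)\ge1/4$ for each $i$, and $|\nu_x|\le16/n$ on $T$;*

*(iii) for every $v$ supported on $U$, with Euclidean distance,*

$$n\,\|\nu\|_*^2\,\operatorname{dist}(v|_T,L)^2\le208\,\|v\|_*^2. \tag{5}$$

We need two known results. For a real matrix $F$, let $\gamma_2(F)$ be the minimum of $\max_i|\mathbf a_i|\max_j|\mathbf b_j|$ over factorizations $F_{ij}=\langle\mathbf a_i,\mathbf b_j\rangle$.

**Theorem A** (see Lee, Shraibman and Špalek, 2008) *$\gamma_2(F)$ is the maximum, over probability vectors $p$ and $\mu$, of the trace norm of $(\sqrt{p_i\mu_j}F_{ij})$.*

**Theorem B** (Spielman and Srivastava, 2012, Theorem 2) *Let $H$ be a nonzero matrix with columns $u_1,\dots,u_M$. There is a set $I$ of at least $\lfloor\|H\|_F^2/(4\|H\|^2)\rfloor$ indices such that $|\sum_{i\in I}v_iu_i|^2\ge\frac{\|H\|_F^2}{4M}\sum_{i\in I}v_i^2$ for all $v$. Here $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and operator norms.*

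**Proof of Proposition 8.** For a probability vector $\mu$ on $Q$, let $\lambda_j(\mu)$ be the eigenvalues of $\Sigma_\mu=\sum_x\mu_xK_x\otimes K_x$. Define the maximal effective dimension

$$\mathcal N(R)=\max_\mu\sum_j\frac{R^2\lambda_j(\mu)}{1+R^2\lambda_j(\mu)}.$$

It is continuous, and $\mathcal N(0)=0$. In Steps 1 and 2, $R>0$ is any number with $\mathcal N(R)\le N$.

*Step 1: Find certificates.* Fix $i$. We claim that for some $g_i\in\mathcal G_i$, no $u\in\mathcal H_K+\mathbb R$ satisfies

$$\|u^*\|_K\le R/4,\qquad u(x)\in B_{g_i}(x)+[-\tfrac14,\tfrac14]\quad(x\in Q_i).$$

Suppose otherwise. Choose such a function $u$ for each of the finitely many patterns $(B_g(x))_{x\in Q_i}$. The functions $2-4u$ are the rows of a matrix $F$ whose entries satisfy the inequalities of Definition 2. Hence $\gamma_2(F)^2\ge200N$.

Fix $p,\mu$ as in Theorem A and regard the rows as elements of $L^2(\mu)$. Let $\iota:\mathcal H_K\to L^2(\mu)$ be the restriction map. Let $P$ project onto the span of the constants and the eigenfunctions of $\iota\iota^*$ with eigenvalue above $R^{-2}$. Since $\mathcal N(R)\le N$,

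$$\operatorname{rank}P\le2N+1,\qquad \|(I-P)\iota\|_F^2\le2N/R^2.$$

Split each row of the weighted matrix using $P$ and $I-P$. The first part has Frobenius norm at most $7$, hence trace norm at most $7\sqrt{2N+1}$. The second part does not involve the offsets. It is a product of two factors with Frobenius norms at most $R$ and $\sqrt{2N}/R$. Thus $\gamma_2(F)\le7\sqrt{2N+1}+\sqrt{2N}\le14\sqrt N$, a contradiction.

The two conditions in the claim therefore define disjoint convex subsets of $\mathbb R^{Q_i}$. Separating them gives a vector $\nu^i$ on $Q_i$ with

$$\|\nu^i\|_1=1,\qquad\sum\nu^i_x=0,\qquad \tfrac R4\|\nu^i\|_*\le\ell_{g_i,Q_i}(\nu^i)-\tfrac14 .$$

The sum vanishes because the offset is free. Since $\ell_{g_i,Q_i}(\nu^i)\le\sum(\nu^i_x)_+=1/2$, we get $R\|\nu^i\|_*\le1$. Put $\nu^0=\sum_i\nu^i$.

*Step 2: Thin out the support.* Consider the cone of vectors whose coordinates either vanish or have the strict sign of the corresponding coordinate of $\nu^0$. On this cone the functionals $\sum v_x$, $\|v\|_1$ and $\ell_{g_i,Q_i}(v)$ agree with linear forms, at most four in number. Let $\mathcal P$ be the compact polytope in the cone on which they take the same values as at $\nu^0$.

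Let $h(t)=128t-4Nt^2$ on $[0,16/N]$, continued as a constant for larger $t$. It is concave, and $0\le h(t)\le128t$. Choose $\nu\in\mathcal P$ minimizing

$$R^2\|\nu\|_*^2+\sum_xh(|\nu_x|).$$

Comparison with $\nu^0$ gives

$$R^2\|\nu\|_*^2\le260. \tag{6}$$

Let $S$ be the support of $\nu$ and $S_0=\{x\in S:|\nu_x|<16/N\}$. Then $|S\setminus S_0|\le N/8$. Let $Z\subset\mathbb R^S$ be the common null space of the linear forms. For $v\in Z$ and small $t$, both $\nu+tv$ and $\nu-tv$ lie in $\mathcal P$. The second difference of the objective is nonnegative, so

$$R^2\|v\|_*^2\ge4N\sum_{x\in S_0}v_x^2\qquad(v\in Z). \tag{7}$$

If $|S_0|\ge4N$, take $\mu$ uniform on $4N$ points of $S_0$. By (7), at least $4N-4$ of the $\lambda_j(\mu)$ are at least $R^{-2}$. This gives $\mathcal N(R)\ge2N-2>N$, which is impossible. Hence $|S|\le4N+N/8$. Note also that $n\le N/10$.

*Step 3: Choose $T$ and $L$.* Suppose first that $\mathcal N(R)<N$ for all $R$. Let $R\to\infty$ along a sequence on which $S$ and the patterns of the $g_i$ are constant and $\nu$ converges. By (6), the limit has $\|\nu\|_*=0$, so (5) is trivial. Taking the $\mathbf b_x$ orthonormal in Definition 2 shows that $|Q_1|\ge200N$. We can thus take any $n$-point set $T\subset Q_1\setminus S$, with $U=S\cup T$ and $L=\{0\}$.

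Otherwise fix $R$ with $\mathcal N(R)=N$. There are two cases.

*Case 1: $|S_0|\ge N/8$.* Take $U=S$, and let $T$ consist of $n$ points of $S_0$ lying in one $Q_j$. Choose a complement $Z'$ of $Z$ in $\mathbb R^S$ that is orthogonal to $Z$ for the semidefinite form $\|\cdot\|_*^2$, and put $L=Z'|_T$. The $Z$-component of any $v$ has seminorm at most $\|v\|_*$. So (7) gives $4N\operatorname{dist}(v|_T,L)^2\le R^2\|v\|_*^2$, and (5) follows from (6).

*Case 2: $|S_0|<N/8$.* Now $|S|<N/4$. Let $\Pi$ project $\mathcal H_K$ onto the orthogonal complement of $\{K_x:x\in S\}$. Choose a rational $\mu$ for which the sum defining $\mathcal N(R)$ is at least $3N/4$. By eigenvalue interlacing, the corresponding sum for $\Pi\Sigma_\mu\Pi$ is at least $N/2$. Put

$$u_x=R(I+R^2\Pi\Sigma_\mu\Pi)^{-1/2}\Pi K_x .$$

The operator $\sum\mu_xu_x\otimes u_x$ has norm at most $1$ and trace at least $N/2$. Apply Theorem B with each $u_x$ repeated in proportion to $\mu_x$. The selected vectors are linearly independent, so they come from at least $\lfloor N/8\rfloor\ge N/10$ distinct points outside $S$. Let $T$ consist of $n$ of these points lying in one $Q_j$. With $U=S\cup T$, every $v$ supported on $U$ satisfies

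$$\frac N8\sum_{x\in T}v_x^2\le\Big\|\sum_{x\in T}v_xu_x\Big\|_K^2\le R^2\Big\|\Pi\sum_{x\in U}v_xK_x\Big\|_K^2\le R^2\|v\|_*^2 .$$

Together with (6), this proves (5) with $L=\{0\}$. ■

## 5. Failure along the Regularization Path

Put $a=\vartheta/16000$, and let $A\ge40$ be a large constant depending only on $\phi$. In this section we are given a finite set $U$, a function $g$, a vector $\nu$ on $U$ and a nonempty set $T\subset U$, with

$$|g|\le a,\qquad \varepsilon\le\min\{a,1/\log m\},\qquad A|U|\le m\varepsilon^2,\qquad\|\nu\|_1\le2 .$$

We assume that either $g=\varepsilon$ on $T$, or $\phi$ is the hinge loss and $g\ge\varepsilon$ on $T$.

Set $w_x=|\nu_x|+1/|U|$, so that $\sum w_x\le3$. Give each $x\in U$ the mass

$$\frac{w_x\varepsilon}{6g(x)}\quad\text{if }g(x)\ge\varepsilon,\qquad\qquad\frac{w_x\varepsilon}{6000\max\{|g(x)|,\varepsilon\}}\quad\text{otherwise}.$$

These masses total at most $1/2$. Add the remaining mass to the points of $T$ in equal parts, and call the resulting masses $\rho_x$. Together with $f_\rho=g$, they define $\rho$.

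Let $m_x^\pm$ be the number of samples equal to $(x,\pm1)$, and put

$$s_x=\frac{m_x^+-m_x^-}m,\qquad V_x(t)=\frac{m_x^+\phi(t)+m_x^-\phi(-t)}m .$$

The empirical risk in (1) is $\sum_xV_x(f(x))$, and

$$V_x(t)-V_x(1)=s_x(1-t)+\frac{m_x^+W(t)+m_x^-W(-t)}m. \tag{8}$$

Let $\Omega$ be the event that

$$\Big|m_x^\pm-m\rho_x\frac{1\pm g(x)}2\Big|\le am\rho_x\quad(x\in U),\qquad\qquad\sum_x|s_x-\rho_xg(x)|\le a\varepsilon .$$

We have $m\rho_x\ge m\varepsilon/(6000|U|)\ge A\log m/6000$ and $|U|\le m$. The last sum has expectation at most $\sum\sqrt{\rho_x/m}\le\varepsilon/\sqrt A$. By the Chernoff and Markov inequalities, we can fix $A$ so that $\operatorname{Prob}(\Omega)\ge0.95$. On $\Omega$ we have $m_x^\pm\ge m\rho_x/4$ and $|s_x|\le3a\rho_x$.

Given $f$, call $x$ *near* if $|f(x)|\le1+\eta$, and *far* otherwise.

**Lemma 9** *On $\Omega$, for every $C$, every minimizer $f$ of (1) satisfies*

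$$\frac{\|f^*\|_K^2}{2C}+\frac18\sum_x\rho_x\overline W(f(x))+\sum_{x\text{ near},\ g(x)\ge\varepsilon}\rho_xg(x)|1-f(x)|\le\frac\varepsilon{128}. \tag{9}$$

**Proof** Comparison with the constant function $1$ gives

$$\frac{\|f^*\|_K^2}{2C}+\sum_x\{V_x(f(x))-V_x(1)\}\le0.$$

Write $t=f(x)$. The last term of (8) is at least $\rho_x\overline W(t)/4$. For far $x$, (4) gives $|s_x(1-t)|\le6a\rho_x|t|\le\rho_x\overline W(t)/8$. For near $x$,

$$s_x(1-t)\ge-3|s_x-\rho_xg(x)|+\begin{cases}\rho_xg(x)(|1-t|-2\eta),&g(x)\ge\varepsilon,\\-3\rho_x|g(x)|,&\text{otherwise.}\end{cases}$$

The points with $g(x)<\varepsilon$ contribute at most $\varepsilon/2000$ to $\sum\rho_x|g(x)|$. If $g=\varepsilon$ on $T$, this whole sum is at most $3\varepsilon/2$. The left side of (9) is then at most $(3a+3\eta+3/2000)\varepsilon\le\varepsilon/128$.

For the hinge loss the term $2\eta$ can be omitted, so the size of $g$ on $T$ plays no role. Indeed, that term is needed only for $t>1$, where

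$$V_x(t)-V_x(1)\ge\rho_x(t-1)/4\ge\rho_x\overline W(t)/8+\rho_xg(x)(t-1).\qquad■$$

**Proposition 10** *Suppose that $\sum\nu_x=0$ and $\ell_{g,U}(\nu)\ge1/4$. On $\Omega$, every minimizer $f$ with $C\varepsilon\|\nu\|_*^2<1$ satisfies $\Delta(f)>10^{-5}\varepsilon$.*

**Proof** Suppose that $\Delta(f)\le10^{-5}\varepsilon$, and put $\delta_x=\operatorname{dist}(1-f(x),B_g(x))$.

For far $x$ we have $\delta_x\le2|f(x)|$ and $\rho_x\ge w_x\varepsilon/(6000a)$. So (4) gives $\rho_x\overline W(f(x))/8\ge\varepsilon w_x\delta_x/6$. For near $x$ with $g(x)\ge\varepsilon$ we have $\rho_xg(x)|1-f(x)|\ge\varepsilon w_x\delta_x/6$. By (9), these two kinds of points contribute at most $6/128$ to $\sum w_x\delta_x$.

At every other point $\delta_x\le\eta$, except that $\delta_x\le1+\eta$ when $g(x)\le-\varepsilon$ and $f(x)\ge0$. Each exceptional point adds $w_x\varepsilon/6000$ to $\Delta(f)$, so their weights total at most $0.06$. Hence

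$$\sum w_x\delta_x\le6/128+3\eta+0.06<1/8.$$

Using (9) once more,

$$\tfrac18\le\ell_{g,U}(\nu)-\sum|\nu_x|\delta_x\le\sum\nu_x(1-f(x))\le\|\nu\|_*\|f^*\|_K\le\tfrac18\|\nu\|_*\sqrt{C\varepsilon}.$$

This contradicts the assumption on $C$. ■

For larger $C$ we show that the classifier follows rare runs of wrong labels. A coupling of two samples makes the argument uniform in $C$.

**Proposition 11** *There are $\tau,\varepsilon_0,n_0>0$, depending only on $\phi$, with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and $n=|T|\ge\max\{n_0,m\varepsilon^2/(200A)\}$. Suppose that $g=\varepsilon$ and $|\nu_x|\le16/n$ on $T$, and that (5) holds with $\dim L\le4$. Then, with probability at least $0.8$, all minimizers $f$ for all $C$ with $C\varepsilon\|\nu\|_*^2\ge1$ satisfy $\Delta(f)\ge\tau\varepsilon/24$.*

**Proof** If $\|\nu\|_*=0$ there is nothing to prove. Otherwise rescale $K$ and $C$ so that $\|\nu\|_*=1$. The range in question becomes $C\ge1/\varepsilon$. Note that $1/(2n)\le\rho_x\le4/n$ on $T$.

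*Step 1: Bound the multipliers.* The optimality conditions for (1) provide $\alpha\in\mathbb R^U$ with

$$f^*=C\sum\alpha_xK_x,\qquad\sum\alpha_x=0,\qquad-\alpha_x\in\partial V_x(f(x)).$$

By (8), $\omega_x=s_x-\alpha_x$ is a subgradient at $f(x)$ of a nonnegative convex function vanishing on $[-1,1]$. Thus $\omega_xf(x)\ge|\omega_x|$, and

$$f(x)\ge0\quad\Longrightarrow\quad\alpha_x\le s_x. \tag{10}$$

On $\Omega$ we have $\sum|s_x|\le2\varepsilon$. Treating near and far points separately, (4) and (9) give $\sum|s_xf(x)|\le5\varepsilon$. Since $\sum\alpha_xf(x)=\|f^*\|_K^2/C\ge0$, it follows that $\|\omega\|_1\le5\varepsilon$.

Let $P$ be the orthogonal projection of $\mathbb R^T$ onto $L$, and write $P\alpha$ for $P(\alpha|_T)$. On $\Omega$, for $C\ge1/\varepsilon$, we obtain from the above, (9) and (5) that

$$\|\alpha\|_1\le7\varepsilon,\qquad\|\alpha\|_*\le\varepsilon,\qquad\|P\alpha\|_1\le22\varepsilon,\qquad\sum_{x\in T}\overline W(f(x))\le2n\varepsilon. \tag{11}$$

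*Step 2: Couple two samples.* Put $\Lambda=10^6$ and $Y_x=ns_x/\varepsilon$. Call $x\in T$ *rare* if $-2\Lambda\le Y_x\le-\Lambda$, and *typical* if $|Y_x|<\Lambda$. Call the inputs $(x_i)_{i=1}^m$ *regular* if each $x\in T$ occurs between $m/(4n)$ and $8m/n$ times. They are regular on $\Omega$.

Condition on regular inputs. The $Y_x$ are independent, with means in $[1/4,8]$. Because $A\le m\varepsilon^2/n\le200A$, their variances lie in $[1/(1000A),1]$. Each is a multiple of a sum of at least $\varepsilon^{-2}$ independent signs with mean $\varepsilon$. By the Berry–Esseen theorem, there is $\tau=\tau(A)\in(0,1/2)$ such that, for small $\varepsilon_0$, each point is rare with probability at least $\tau$. By Chebyshev's inequality, each is typical with probability at least $1/2$. We also require $\varepsilon_0\le\vartheta\tau/4$.

Independently mark each rare point $x$ with probability $\tau/\operatorname{Prob}(x\text{ rare})$, and each typical point with probability $\tau/\operatorname{Prob}(x\text{ typical})\le2\tau$. The probabilities here are conditional on the inputs. Let $J$ be the set of marked points, with $J=\emptyset$ for irregular inputs.

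Let $\mathcal F$ be generated by the inputs, the set $J$, and the labels at points outside $J$. Given $\mathcal F$, the points of $J$ are independently rare or typical, with probability $1/2$ each. Let $\mathbf z'$ be a conditionally independent copy of $\mathbf z$ given $\mathcal F$. Let $J_1$ be the set of marked points that are rare for $\mathbf z$ and typical for $\mathbf z'$. Given regular inputs, $|J|$ and $|J_1|$ are binomial with means $2\tau n$ and $\tau n/2$. Hence

$$|J|\le3\tau n,\qquad|J_1|\ge\tau n/3, \tag{12}$$

except with conditional probability $O(1/(\tau n))$.

Assume that the proposition fails. Then, with probability greater than $0.15$, the sample lies in $\Omega$ and admits some $C\ge1/\varepsilon$ and a minimizer with $\Delta(f)<\tau\varepsilon/24$. There are finitely many such samples. For each, fix a choice of $(C,f,\alpha)$ depending on the sample alone. Call $(\mathbf z,J)$ *good* if $\mathbf z$ is such a sample and

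$$\sum_{x\in J,\ x\text{ typical}}|\alpha_x|\le280\tau\varepsilon. \tag{13}$$

Given $\mathbf z$, this sum has mean at most $14\tau\varepsilon$ by (11). So $(\mathbf z,J)$ is good with probability at least $0.1$.

Partition $[0,\varepsilon^2]$ into intervals of length at most $\tau\varepsilon^2$. Partition the $\ell^1$-ball of radius $22\varepsilon$ in $L$ into sets of $\ell^1$-diameter at most $\tau\varepsilon$. According to the values of $\|\alpha\|_*^2$ and $P\alpha$, the good event splits into events $G_1,\dots,G_M$. Since $\dim L\le4$, the number $M$ can be bounded in terms of $\tau$ alone. The probability that $(\mathbf z,J)$ and $(\mathbf z',J)$ lie in the same $G_j$ is

$$\sum_jE\big[\operatorname{Prob}(G_j|\mathcal F)^2\big]\ge\sum_j\operatorname{Prob}(G_j)^2\ge\frac{0.01}M .$$

For large $n_0$ we can therefore fix an outcome in which both pairs are good, (12) holds, and

$$\big|\|\alpha\|_*^2-\|\alpha'\|_*^2\big|\le\tau\varepsilon^2,\qquad\|P\alpha-P\alpha'\|_1\le\tau\varepsilon. \tag{14}$$

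Primes refer to $\mathbf z'$.

*Step 3: Compare the two solutions.* Let $\phi_o(t)=(\phi(-t)-\phi(t))/2$. By (4), $|\phi_o|\le2+2\overline W/\vartheta$. The two samples have the same inputs, so $V_x-V_x'=-(s_x-s_x')\phi_o$. Adding the subgradient inequalities for $V_x$ and $V'_x$ gives

$$(\alpha_x-\alpha_x')(f(x)-f'(x))\le(s_x-s_x')\{\phi_o(f(x))-\phi_o(f'(x))\}.$$

The right side vanishes outside $J$, and $|s_x-s'_x|\le3\Lambda\varepsilon/n$ on $J$. By (11) and (12),

$$\sum_{x\in J}|\phi_o(f(x))|\le6\tau n+4n\varepsilon/\vartheta\le7\tau n,$$

and likewise for $f'$. Summing over $x$ and using the optimality conditions, we find

$$\frac{C+C'}2\|\alpha-\alpha'\|_*^2+\frac{C-C'}2\big(\|\alpha\|_*^2-\|\alpha'\|_*^2\big)\le42\Lambda\tau\varepsilon .$$

Since $C,C'\ge1/\varepsilon$, (14) yields $\|\alpha-\alpha'\|_*^2\le43\Lambda\tau\varepsilon^2$. Now (5), (12), (14) and the Cauchy–Schwarz inequality give

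$$\sum_{x\in J_1}|\alpha_x-\alpha_x'|\le\tau\varepsilon+\sqrt{3\tau n}\,\sqrt{208\cdot43\Lambda\tau\varepsilon^2/n}<170000\,\tau\varepsilon. \tag{15}$$

On the other hand, each $x\in T$ with $f(x)<0$ adds at least $\varepsilon/(2n)$ to $\Delta(f)$. There are thus fewer than $\tau n/12$ such points, and at least $\tau n/4$ points of $J_1$ have $f(x)\ge0$. At each of them $\alpha_x\le-\Lambda\varepsilon/n$ by (10). Together with (13) for $\mathbf z'$, this shows that the left side of (15) is at least $(250000-280)\tau\varepsilon$, a contradiction. ■

**Proof of Theorem 3.** Put $N=\lfloor ma^2\varepsilon^2/(5A)\rfloor$, so that $200N\le m\varepsilon^2$. By taking $c$ small, we can make $N$ and $m$ as large, and hence $\varepsilon$ as small, as we need. We apply Proposition 8 at level $\varepsilon$, and the results of this section to functions $ag$ at level $a\varepsilon$. This scaling leaves the sets $B_g(x)$ unchanged, and $ag\in\mathcal G$ for $g\in\mathcal G$. The size conditions hold because $|U|\le5N$ and $n\ge N/20$.

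(a) Use Proposition 8 with $r=2$. If $T\subset Q_j$, take $g=g_{3-j}$. Then $g=\varepsilon$ on $Q_j$, so $\ell_{g,U}(\nu)=\ell_{g,Q_{3-j}}(\nu)\ge1/4$. Propositions 10 and 11 apply to the same distribution and together cover all $C>0$. Both conclusions hold with probability at least $3/4$, and any $c\le a\min\{10^{-5},\tau/24\}$ gives the stated error.

(b) Use Proposition 8 with $r=1$. If $Ca\varepsilon\|\nu\|_*^2\ge1$, apply Proposition 11 with the constant regression function $a\varepsilon$. Otherwise, observe that $g_1(x_0)\ge\varepsilon$ for some $x_0\in U$. If there were no such point, all the sets $B_{g_1}(x)$ with $x\in U$ would contain $1$, and $\ell_{g_1,U}(\nu)\le\sum\nu_x=0$. Apply Proposition 10 to $ag_1$, with $\{x_0\}$ in place of $T$. ■

## 6. Sign Complexity of Halfspaces

**Lemma 12** *Let $k\ge3$ and $0<\varepsilon\le1/36$. Let $Q$ be a finite $\varepsilon$-net of the sphere $S^{k-1}$, and let $\mathcal G=\{x\mapsto\varepsilon+\langle e,x\rangle/4:e\in S^{k-1}\}$. Then*

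$$\Gamma(\mathcal G,Q,\varepsilon)\ge\frac12\Big(1+\frac1{300k\varepsilon}\Big)^{(k-2)/2}.$$

**Proof** Take vectors as in Definition 2 with bound $\gamma$. We may assume that the vector $\mathbf a(e)$ attached to the function with direction $e$ depends only on its pattern on $Q$. Extend $\mathbf b$ to the sphere by using a nearest point of $Q$. Both maps are then measurable.

Let $p(t)$ be the mean of $\langle\mathbf a(e),\mathbf b(x)\rangle$ over uniformly distributed pairs with $\langle e,x\rangle=t$. Then

$$|p|\le7,\qquad p(\varepsilon)\ge1,\qquad p(-9\varepsilon)\le-1 .$$

We use two classical facts (Atkinson and Han, 2012, Chapter 2). Averaging over $\{x:\langle e,x\rangle=t\}$ multiplies spherical harmonics of degree $j$ by the Legendre polynomial $P_j(t)$ in dimension $k$. Moreover,

$$P_j(t)=E\big(t+i\zeta\sqrt{1-t^2}\big)^j,$$

where $\zeta$ is a coordinate of a uniform point of $S^{k-2}$.

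Expanding $\mathbf a$ and $\mathbf b$ in spherical harmonics and using the Cauchy–Schwarz inequality, we get $p=\sum_jp_jP_j$ with $\sum|p_j|\le\gamma$. For $|t|\le1/2$, the integral formula gives $|P_j(t)|\le E\exp\{-3j(1-\zeta^2)/8\}$. The product of $1-\zeta^2$ with an independent $\chi^2_{k-1}$ variable has law $\chi^2_{k-2}$. By Jensen's inequality,

$$|P_j(t)|\le E\exp\Big\{-\frac{3j\chi^2_{k-2}}{8(k-1)}\Big\}=\Big(1+\frac{3j}{4(k-1)}\Big)^{-(k-2)/2}.$$

Put $D=1/(200\varepsilon)$ and $\tilde p=\sum_{j\le D}p_jP_j$. If $\gamma$ were smaller than the claimed bound, we would have $|p-\tilde p|\le1/2$ on $[-1/2,1/2]$. Bernstein's inequality for polynomials would then give

$$|\tilde p'(t)|\le\frac{7.5D}{\sqrt{1/4-t^2}}\le18D\qquad(|t|\le1/4).$$

Hence $1\le\tilde p(\varepsilon)-\tilde p(-9\varepsilon)\le180D\varepsilon<1$, a contradiction. ■

**Proof of Theorem 5(a).** Let $c$ be the constant of Theorem 3, and put $\varepsilon'=\max\{\varepsilon,m^{-1/2}\}/c$. For suitable $\varepsilon_1$ and $m_1$ we have $\varepsilon'\le1/36$. Let $k=\lfloor d/2\rfloor$, and let $Q_1,Q_2$ be $\varepsilon'$-nets of the unit spheres of two orthogonal $k$-dimensional subspaces.

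For a unit vector $e$ in one subspace, the function $\varepsilon'+\langle e,x\rangle/4$ belongs to $\mathcal A_d$ and equals $\varepsilon'$ on the other subspace. Since $(k-2)/2\ge d/14$, Lemma 12 and (3) give

$$\Gamma(\mathcal G_i,Q_i,\varepsilon')\ge\tfrac12\exp\{\Phi(d,\varepsilon')/4200\},\qquad i=1,2. \tag{16}$$

It remains to check that $\varepsilon'\le1/\log m$ and that $\varepsilon'\sqrt m$ is at most the right side of (16). If $\varepsilon\ge m^{-1/2}$, both follow from (3) with $c_1=c/2100$. If $\varepsilon<m^{-1/2}$, then $\varepsilon'\sqrt m=1/c$, and both hold for large $m_1$ because $\Phi(d,\varepsilon')\ge\log(1/\varepsilon')$. Theorem 3(a) now gives an error of at least $c\varepsilon'\ge\varepsilon$. ■

## 7. Rates of Convergence

The upper bounds use standard tools. Let $\pi(f)$ be the truncation of $f$ to $[-1,1]$, as in Chen et al. (2004). It preserves signs, so (2) may be applied to $\pi(f_{\mathbf z})$. Put $\kappa^2=\sup_xK(x,x)$ and $L_q=q2^{q-1}$.

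**Lemma 13** *Let $\phi(t)=(1-t)_+^q$ with $q\ge1$, and let $C=R\sqrt m/(4L_q\kappa)$. For every $f_0\in\mathcal H_K$ with $\|f_0\|_K\le R$,*

$$E\,\mathcal E(\pi(f_{\mathbf z}))\le\mathcal E(f_0)+L_q(4\kappa R+2)/\sqrt m .$$

**Proof** Truncation does not increase the empirical risk $\mathcal E_{\mathbf z}$. Therefore

$$\mathcal E(\pi(f_{\mathbf z}))\le\mathcal E_{\mathbf z}(f_0)+\frac{R^2}{2C}+\sup_f\Big\{(\mathcal E-\mathcal E_{\mathbf z})(\pi(f))-\frac{\|f^*\|_K^2}{2C}\Big\}.$$

The supremum may be restricted to $|b|\le1+\kappa\|f^*\|_K$, since larger offsets produce no new truncations. Let $\sigma_i$ be independent random signs. We symmetrize and apply the contraction inequality with an additive term (Meir and Zhang, 2003). It allows $L_q$-Lipschitz functions of $f(x_i)$ in a penalized Rademacher supremum to be replaced by $L_qf(x_i)$. The expected supremum is then at most

$$2E\sup_f\Big\{\frac{L_q}m\sum_i\sigma_if(x_i)-\frac{\|f^*\|_K^2}{4C}\Big\}\le\frac{2L_q}{\sqrt m}+\frac{8L_q^2\kappa^2C}m .$$

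In the last step we maximized over $\|f^*\|_K$ and used $E\|\sum\sigma_iK_{x_i}\|_K^2\le m\kappa^2$ and $E(\sum\sigma_i)^2=m$. Inserting the value of $C$ completes the proof. ■

For the hinge loss and $|f|\le1$ we shall use the identity

$$\mathcal E(f)-\mathcal E^*=\int|f_\rho|\,|f-f_c|\,d\rho_X. \tag{17}$$

**Proof of Theorem 5(b) and (c).** Following Shalev-Shwartz, Shamir and Sridharan (2011), consider

$$K(x,x')=\sum_{j\ge0}\Big(\frac{1+\langle x,x'\rangle}4\Big)^j=\frac4{3-\langle x,x'\rangle},\qquad\kappa^2=2.$$

Every $g\in\mathcal A_d$ has norm at most $1$ for the kernel $(1+\langle x,x'\rangle)/4$. Hence $\|g^j\|_K\le1$, and

$$\Big\|\sum_jv_jg^j\Big\|_K\le\sum_j|v_j|. \tag{18}$$

(b) Let $\psi(t)=\frac2\pi\int_0^t(1-\cos u)u^{-2}du$. Then $|\psi|\le1$ and $|t|\,|\psi(t)-\operatorname{sgn}t|\le4/\pi$. By (17), $\psi(4f_\rho/\varepsilon)$ has excess risk at most $\varepsilon/3$. The absolute values of the Taylor coefficients of $\psi(4t/\varepsilon)$ sum to

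$$\frac2\pi\int_0^{4/\varepsilon}\frac{\cosh u-1}{u^2}\,du\le e^{4/\varepsilon}.$$

If $d\ge1/\varepsilon$, then $\Phi(d,\varepsilon)\ge(\log2)/\varepsilon$. The claim follows from (18), Lemma 13 and (2).

If $d<1/\varepsilon$, truncate the Taylor series at degree $D=\lceil8/\varepsilon\rceil$. On $[-1/2,1/2]$ the error is at most $2^{-D}e^{4/\varepsilon}\le\varepsilon/6$. We obtain a polynomial $f_0$ on $X$ with $|f_0|\le2$ and excess risk at most $\varepsilon/2$. The polynomials of degree at most $D$ form a space of dimension

$$M=\binom{D+d}d\le\{e(1+D/d)\}^d=\exp\{O(\Phi(d,\varepsilon))\}.$$

Take an Auerbach basis $(e_j)$ of this space for the supremum norm, so that the $e_j$ and their coefficient functionals have norm one. For the kernel $\sum_je_j(x)e_j(x')$ we have $\kappa\le\sqrt M$ and $\|f_0\|_K\le2\sqrt M$. Lemma 13, (2) and (3) give the claim.

(c) The function $\tanh(\operatorname{artanh}(t)/(q-1))$ is holomorphic near $[-1/2,1/2]$. Its coefficients in the Chebyshev polynomials $T_j(2t)$ are therefore $O(\theta^j)$ for some $\theta=\theta(q)<1$. The absolute values of the coefficients of $T_j(2t)$ sum to at most $5^j$.

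Truncating at degree $D$ and using (18), we obtain $f_0$ with $\|f_0-f_q\|_\infty=O(\theta^D)$ and $\|f_0\|_K=O(5^D)$. By Lemma 13, the expected excess risk of $\pi(f_{\mathbf z})$ is $O(\theta^D+5^D/\sqrt m)$. Choose $D=\lfloor\frac14\log_5m\rfloor$ and apply (2) with Jensen's inequality. For $q=2$, take instead $f_0=f_\rho$ and $R=1$, which gives $\beta_2=1/4$. ■

**Proof of Proposition 4.** For odd $D$, let $p(t)$ be the expected majority of $D$ independent signs with mean $t/7$. This is a polynomial whose coefficient of $t^j$ has modulus at most $\binom Dj$, and $|p|\le1$ on $[-7,7]$. By Hoeffding's inequality, some $D=O(\log(1/\varepsilon))$ gives $|p(t)-\operatorname{sgn}t|\le\varepsilon$ for $1\le|t|\le7$.

Take the vectors of Definition 2, with $\gamma=\Gamma(\mathcal G,X,\varepsilon)$. Set

$$K(x,x')=\sum_{j=0}^D\langle\mathbf b_x,\mathbf b_{x'}\rangle^j,\qquad f_0(x)=p(\langle\mathbf a_{f_\rho},\mathbf b_x\rangle).$$

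Then $\kappa^2\le D+1$ and $\|f_0\|_K\le(1+\gamma)^D$. By (17), the excess risk of $f_0$ is at most $2\varepsilon$. Lemma 13 and (2) finish the proof. ■
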